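# Convex Hull Representations of Simultaneous *at_least* Predicates: Recursion for Laminar Bounds, Universality for Crossing Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Several predicates "at least $m$ of $x_1,\dots,x_n$ take the value $k$" are imposed on one list of bounded integer variables, and the convex hull of the solutions is sought in those same variables. When all variables have the same bounds, the hull is described completely, with *at_most* predicates allowed too, and no inequality needs more than two distinct coefficients. When the ranges of the variables are laminar (any two are nested or disjoint), a recursion generates a complete description. In that case, if there are no *at_most* predicates, a greedy algorithm solves the separation problem. When ranges may cross, the hull is universal, even for a single *all_different* predicate: modulo equations, the cone of valid inequalities tight at a point can be linearly isomorphic to the cone over any rational polytope. Feasibility of general linear programmes reduces, in nearly linear time, to testing membership in such a hull.

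**Keywords:** Constraint Satisfaction, *at_least* Predicate, Global Cardinality Constraint, *all_different* Predicate, Facets, Convex Hull, Universality.

## 1. Introduction

Williams and Yan [13] found the convex hull of the predicate *all_different*, and in [14] they turned to a single *at_least* predicate. They observed that constraint programming produces variables with individual bounds, judged the resulting hull to be very complex, and assumed a common bound instead. We show how far explicit descriptions extend beyond that assumption, for any number of predicates at once.

Let $V$ be a finite set of integers. Variable $x_i$ has bounds $a_i\le b_i$ in $V$ and takes values in its *range* $J_i=V\cap[a_i,b_i]$. Given integers $0\le m_v\le u_v$, consider

$$at\_least_{m_v}\{x_1,\dots,x_n\}=v,\qquad at\_most_{u_v}\{x_1,\dots,x_n\}=v,\qquad v\in V. \tag{1}$$

Let $S$ be the set of solutions. We assume that $S$ is non-empty and that every value lies in some range. If $u_v=n$ for all $v$, we say that there are no *at_most* predicates.

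System (1) is the global cardinality constraint. With extra variables it is a flow problem [11]. In the original variables, Hooker [4] and Mourtos [7] give valid inequalities for a common range, which describe the hull under further conditions. Kim, Tawarmalani and Richard [6] convexify permutation-invariant sets by majorization. For *all_different* with bounds differing on one side, the hull is a scheduling polyhedron studied by Queyranne and Schulz [10]. We know of no earlier complete description of (1) in the original variables for arbitrary $m_v$ and $u_v$, even with a common range.

We prove the following.

- With equal bounds, $conv(S)$ has an explicit description with at most two distinct coefficients in each inequality (Theorem 1).
- With laminar ranges, a recursion generates a complete description (Theorem 2). Without *at_most* predicates, separation takes $O(n(n+|V|))$ arithmetic operations (Theorem 3). These results cover bounds $0\le x_i\le L_i$, the case set aside in [14].
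- With crossing ranges, the facets through one point can reproduce the vertices of any rational polytope (Theorem 4), and testing membership is as hard as linear programming (Theorem 5). Both statements hold for one *all_different* predicate.

The last results concern a constraint that is otherwise easy. Its bounds can be propagated in $O(n\log n)$ time [9], and optimizing over it is an assignment problem. By contrast, the universality theorems for travelling salesman polytopes [2] and three-way transportation polytopes [3] concern problems whose integer versions are NP-hard.

We borrow two ideas. Testing a distribution against convex functions comes from the theory of the convex order [12, 1]. Breaking a linear programme into elementary arithmetic steps is used in [5, 3, 8].

Section 2 works through two examples. Sections 3, 4 and 5 treat equal, laminar and crossing bounds in turn. Section 6 notes what remains open.

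## 2. Illustrative Examples

In both examples the predicates are $at\_least_1\{x_1,\dots,x_n\}=1$ and $at\_least_1\{x_1,\dots,x_n\}=2$.

First let $n=3$ and $0\le x_i\le 3$. The concave function $f(t)=\min\{2t,3-t\}$ is non-negative on $[0,3]$, so every solution satisfies

$$f(x_1)+f(x_2)+f(x_3)\ge f(1)+f(2)=3 .$$

Choosing one linear piece of $f$ for each variable gives, for instance,

$$-2x_1+x_2+x_3\le 3. \tag{2}$$

This is a facet, tight at $(1,2,3)$, $(1,3,2)$ and $(0,1,2)$. It cuts off $(0,2,2)$, which lies in the hull of each predicate taken alone.

Next let $n=4$, with $0\le x_1\le3$ and $0\le x_2,x_3,x_4\le4$. On the longer range use $\min\{t,4-t\}$. On the shorter range bend this function down at $t=2$ so that it vanishes at $3$, giving $\min\{t,6-2t\}$. The same reasoning yields

$$2x_1+x_2-x_3-x_4\le 7. \tag{3}$$

This is a facet, tight at $(2,4,1,0)$, $(3,2,1,0)$, $(3,4,1,2)$ and $(2,4,0,1)$. The shorter range has introduced a third coefficient. Repeating this bending is the recursion of Section 4.

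## 3. Convex Hull Representation with Equal Bounds

We identify a function on consecutive values of $V$ with its piecewise linear interpolant. A *kink* is an interior value at which the slope changes. For $p\in R^V$ and a range $J$, let $\hat p_J$ be the least concave function on $J$ with $\hat p_J(v)\ge p_v$ for all $v\in J$. Put

$$\psi_v(t)=\min\{m_vt,\;u_vt\},\qquad B=\prod_i[a_i,b_i].$$

Each $\psi_v$ is non-decreasing. The first lemma is standard duality and holds for all bounds.

**Lemma 1** The set $conv(S)$ consists of the points $x_i=\sum_{v\in J_i}v\,\pi_{iv}$, where

$$\pi\ge0,\qquad \sum_{v\in J_i}\pi_{iv}=1,\qquad m_v\le\sum_{i:\,v\in J_i}\pi_{iv}\le u_v. \tag{4}$$

A point $x\in B$ lies in $conv(S)$ if and only if

$$\sum_i \hat p_{J_i}(x_i)\ge\sum_v\psi_v(p_v)\qquad\text{for all }p\in R^V. \tag{5}$$

If there are no *at_most* predicates, it suffices to take $p\ge0$.

**Proof:** System (4) is totally unimodular, and its integer solutions encode $S$. This gives the first statement.

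Fix $x\in B$. Let $M$ be the polytope of sums $\sum_i\pi_i\in R^V$, where $\pi_i$ is a probability distribution on $J_i$ with mean $x_i$. Then $x\in conv(S)$ exactly when $M$ meets the box $[m,u]$. The left side of (5) is the maximum of $p\nu$ over $\nu\in M$, and the right side is its minimum over the box. The separation theorem gives the second statement. Without *at_most* predicates, replace the box by $\{\nu:\nu\ge m\}$. □

A *tent* is a positive multiple of one of the functions

$$\min\Big\{\frac{t-a}{k-a},\frac{b-t}{b-k}\Big\},\qquad \pm(t-k),\qquad \min\{0,\pm(t-k)\},\qquad \pm1, \tag{6}$$

where $a,k,b\in V$, and $a<k<b$ in the first form. A function $\delta$ *follows* a function $g$ if every kink of $\delta$ is a kink of $g$, and $\delta$ vanishes at every value of $V$ where $g$ vanishes.

**Lemma 2** Let $g\not\equiv0$ be concave on a set of consecutive values of $V$. If only multiples of $g$ follow $g$, then $g$ is the restriction of a tent.

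**Proof:** On a single value this is clear. Otherwise let $g$ have $\kappa$ kinks. The functions with no other kinks form a space of dimension $\kappa+2$. The zeros of a concave function are at most two points, or form an interval within one linear piece. So they impose at most two independent conditions, and $\kappa\le1$.

If $\kappa=0$, then $g$ must vanish at a value $k$, and it has the second form in (6).

If $\kappa=1$, with kink $k$, then $g$ must vanish at two values $a<b$. If these lie in the same linear piece, that piece is zero and $g$ has the third form. Otherwise $a<k<b$ and $g$ has the first form. □

The two lemmas give the description.

**Theorem 1** If every range equals $V$, then $conv(S)$ is the set of $x\in B$ such that

$$\sum_{i=1}^n f(x_i)\ge\sum_{v\in V}\psi_v(f(v)) \tag{7}$$

for every function $f$ in (6). In particular, every facet can be written with at most two distinct coefficients.

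**Proof:** Inequality (7) is a case of (5). Conversely, let $x\in B$ violate (5) for some $p$. As $\psi_v$ is non-decreasing, $x$ violates (7) for $f=\hat p_V$.

Choose a closed orthant of $R^V$ containing $f$. The concave functions in it form a pointed polyhedral cone, on which both sides of (7) are linear. Hence $x$ violates (7) for some $g$ on an extreme ray. If $\delta$ follows $g$, then $g\pm\varepsilon\delta$ lie in the cone for small $\varepsilon$, so $\delta$ is a multiple of $g$. By Lemma 2, $g$ is a tent.

Finally, (7) is equivalent to the linear inequalities obtained by choosing one of the at most two pieces of $f$ for each variable. □

For *all_different*, where $m_v=0$ and $u_v=1$, the third form in (6) gives the sum inequalities of [13].

## 4. Convex Hull Representation with Laminar Bounds

In this section any two ranges are nested or disjoint. The *parent* $J^+$ of a range $J$ is the smallest range strictly containing it, if there is one. Let $J(v)$ be the smallest range containing $v$.

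A *cascade* assigns a concave function $f_J$ to each distinct range $J$, with $f_J\le f_{J^+}$ on $J$. A value $v\in J$ with $f_J(v)=f_{J^+}(v)$ is a *contact* of $J$. The cascade is *tight* if, for each $J$ with a parent, every kink of $f_{J^+}$ lying in $J$ is a contact.

**Lemma 3** For every cascade, the inequality

$$\sum_i f_{J_i}(x_i)\ge\sum_v\psi_v\big(f_{J(v)}(v)\big) \tag{8}$$

is valid for $conv(S)$. For every $p$, the functions $\hat p_J$ form a tight cascade. Every $x\in B\setminus conv(S)$ violates (8) for one of these.

**Proof:** If $x\in S$ and $x_i=v$, then $f_{J_i}(x_i)\ge f_{J(v)}(v)$. Summing gives (8) on $S$, and concavity extends it to the hull.

Clearly $\hat p_J\le\hat p_{J^+}$ on $J$. At a kink $k$ of $\hat p_{J^+}$ we have $\hat p_{J^+}(k)=p_k$, so $k$ is a contact if it lies in $J$. The last statement follows from (5) and $\hat p_{J(v)}(v)\ge p_v$. □

**Lemma 4** Let $g$ be a tight cascade and $J$ a range with a parent. The contacts of $J$, if any, are all the values in an interval $[c',c]$. Each of $c',c$ is an end of $J$ or a kink of $g_J$. Moreover, every function $\delta^+$ following $g_{J^+}$ agrees at the contacts with some function $\delta$ following $g_J$.

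**Proof:** Between successive contacts $g_{J^+}$ is affine. There the concave function $g_J$ is at least $g_{J^+}$, hence equal to it. So the contacts form an interval.

Suppose $c$ is interior to $J$. Then $g_J-g_{J^+}$ is non-positive just before $c$, zero at $c$, and negative just after. The slope of $g_J$ therefore drops at $c$ by strictly more than that of $g_{J^+}$, so $c$ is a kink. The same holds for $c'$.

If there is no contact, take $\delta=0$. Otherwise take $\delta=\delta^+$ on $[c',c]$. To the right of $c$ take $\delta=\theta g_J$, where $\theta g_J(c)=\delta^+(c)$. Such a $\theta$ exists, because $g_J(c)=0$ implies $\delta^+(c)=0$. Treat the left side likewise. □

Call a cascade *elementary* if it arises from the following recursion.

1. Choose a range $J_0$ and let $f_{J_0}$ be a tent. Put $f_J=0$ for all $J\not\subseteq J_0$.
2. Descend through the ranges $J\subsetneq J_0$. Either put $f_J=0$, or choose values $c'\le c$ in $J$ and keep $f_J=f_{J^+}$ on $[c',c]$. In the latter case extend $f_J$ continuously on each side, either by zero or by a tent that is non-zero at the joint.

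Only choices that produce a cascade are retained. Continuity fixes the scale of each tent in step 2, so there are finitely many elementary cascades up to scaling.

**Theorem 2** If the ranges are laminar, then $conv(S)$ is the set of $x\in B$ satisfying (8) for all elementary cascades.

**Proof:** Let $x\in B$ violate (8) for a tight cascade $f$. Consider the cascades that have no kinks except those of $f$, have all the contacts of $f$, and lie in a fixed closed orthant containing $f$. They form a pointed polyhedral cone of tight cascades, on which both sides of (8) are linear. So $x$ violates (8) for some $g$ on an extreme ray. We show that $g$ is elementary.

Call $(\delta_J)$ a *perturbation* if each $\delta_J$ follows $g_J$ and agrees with $\delta_{J^+}$ at the contacts of $g$. Then $g\pm\varepsilon\delta$ lie in the cone for small $\varepsilon$, so every perturbation is a multiple of $g$.

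Let $J_0$ be maximal among the ranges with $g_J\not\equiv0$. Its contacts are zeros of $g_{J_0}$. Taking $\delta_J=g_J$ for $J\subseteq J_0$ and $\delta_J=0$ otherwise gives a perturbation. Hence $g_J=0$ for $J\not\subseteq J_0$. By Lemma 4, any function following $g_{J_0}$ extends downwards to a perturbation, so it is a multiple of $g_{J_0}$. By Lemma 2, $g_{J_0}$ is a tent.

Now let $J\subsetneq J_0$. A function that follows $g_J$ and vanishes at the contacts of $J$ extends to a perturbation: use Lemma 4 below $J$ and zero elsewhere. This perturbation is zero on $J_0$, so the function is zero. In particular, $g_J=0$ if $J$ has no contact.

Otherwise let $h$ be the restriction of $g_J$ to the values from its last contact $c$ onwards. A function that follows $h$ and vanishes at $c$ can be extended by zero to the left. By Lemma 4 the extension follows $g_J$, so it is zero. Evaluation at $c$ is thus injective on the functions following $h$. Hence either $h=0$, or $h(c)\ne0$ and only multiples of $h$ follow $h$. In the second case $h$ is a tent by Lemma 2. The left side is symmetric. □

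For the rest of this section there are no *at_most* predicates. We remove each fixed variable, lowering the corresponding $m_v$ if it is positive, and discard values left in no range. Thus $a_i<b_i$ for all $i$. Let $X_J=\{i:J_i\subseteq J\}$ and $t^+=\max\{t,0\}$.

Given $x\in B$, start from $\nu=m$ and visit the ranges, children before parents. At a range $J$ with ends $a<b$, raise $\nu_b$ and $\nu_a$ by the least amounts for which, respectively,

$$\sum_{v\in J}\nu_v(v-k)^+\ge\sum_{i\in X_J}(x_i-k)^+,\qquad \sum_{v\in J}\nu_v(k-v)^+\ge\sum_{i\in X_J}(k-x_i)^+ \tag{9}$$

hold for all $k\in J$. The first group does not involve $\nu_a$, and the second does not involve $\nu_b$. Finally, for each maximal range $R$ with ends $a<b$, test whether

$$\sum_{v\in R}\nu_v\varphi(v)\le\sum_{i\in X_R}\varphi(x_i)\qquad\text{for }\varphi(t)=t-a\text{ and }\varphi(t)=b-t. \tag{10}$$

**Lemma 5** If all the tests (10) hold, then $x\in conv(S)$.

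**Proof:** Adding the two tests for each maximal range shows that $\sum_v\nu_v\le n$.

Let $p\ge0$ and $f_J=\hat p_J$. Put $h_J=f_{J^+}-f_J$, where for a maximal range $f_{J^+}$ means the constant $C=\max_vp_v$. Then $h_J\ge0$. It is also convex, since $f_{J^+}$ has kinks only where $h_J$ vanishes.

A non-negative convex function on $J$ is a non-negative combination of the functions $(t-k)^+$ and $(k-t)^+$ with $k\in J$. This includes constants, since $(t-a)+(b-t)=b-a$. So (9) gives

$$\sum_{v\in J}\nu_vh_J(v)\ge\sum_{i\in X_J}h_J(x_i).$$

The sum of these inequalities over all ranges telescopes to

$$\sum_if_{J_i}(x_i)\ge\sum_v\nu_vf_{J(v)}(v)+C\Big(n-\sum_v\nu_v\Big)\ge\sum_vm_vp_v .$$

Lemma 1 completes the proof. □

Call a cascade *simple* if it is built as follows. Choose a maximal range $R$ and one of its two functions $\varphi$, and regard $\varphi$ as $f_{R^+}$. Descending through the ranges $J\subseteq R$, with ends $a<b$, put

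$$f_J(t)=f_{J^+}(t)-f_{J^+}(b)\,\frac{(t-k)^+}{b-k}-f_{J^+}(a)\,\frac{(k'-t)^+}{k'-a}. \tag{11}$$

Here $k<b$ and $k'>a$ are values in $J$, and either subtracted term may be omitted. Outside $R$ put $f_J=0$. By induction each $f_J$ is concave and non-negative at both ends, hence non-negative. So this is a cascade.

**Lemma 6** If a test (10) fails, then $x$ violates (8) for a simple cascade.

**Proof:** Use the range $R$ and the function $\varphi$ of the failed test. Include the first subtracted term of (11) exactly when $\nu_b$ was raised at $J$, choosing a $k<b$ for which (9) became an equation. Do the same for $\nu_a$.

If $\nu_v>m_v$ with $v\in R$, then $f_J(v)=0$ at a range where $\nu_v$ was raised. Hence $f_{J(v)}(v)=0$.

Next, every non-zero term subtracted in (11) corresponds to an inequality (9) that is still an equation at the end. Indeed, the first equation chosen at $J$ can be disturbed only if an ancestor of $J$ raises $\nu_b$. But then $f_{J^+}(b)=0$ and the term vanishes. The second is symmetric.

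The telescoping sum now gives

$$\sum_if_{J_i}(x_i)-\sum_vm_vf_{J(v)}(v)=\sum_{i\in X_R}\varphi(x_i)-\sum_{v\in R}\nu_v\varphi(v)<0 .\qquad\square$$

There are at most $n$ ranges. After sorting $x$, running sums evaluate (9) and (11) in $O(n+|V|)$ operations per range. We have proved the following.

**Theorem 3** Suppose that the ranges are laminar, there are no *at_most* predicates, and fixed variables have been removed. Then $conv(S)$ is the set of $x\in B$ satisfying (8) for all simple cascades. Membership can be decided, and a violated linear inequality found if there is one, in $O(n(n+|V|))$ arithmetic operations. □

Here a value with $m_v=0$ that is not a bound can be deleted from $V$ without changing the hull, because a variable taking it can move to either of its bounds. The operation count therefore need not depend on the lengths of the ranges.

For the single predicate of [14], with $0\le x_i\le L$ and $0<k<L$, take $V=\{0,k,L\}$. Theorem 3 gives the bounds together with

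$$(L-k)\sum_{i\in I}x_i-k\sum_{i\notin I}x_i\ge mk(L-k)-(n-|I|)kL,\qquad I\subseteq\{1,\dots,n\}.$$

This completes the list in [14] and corrects its Lemma 8. The right-hand side stated there is correct when $n=m+1$ but too large when $n\ge m+2$.

## 5. Convex Hull Representation with Crossing Bounds

Now take $V=\{0,\dots,N-1\}$, variables $x_0,\dots,x_{N-1}$, and $m_v=1$ for all $v$. Then (1) is the predicate *all_different*. For $x^*\in conv(S)$, let

$$\mathcal N(x^*)=\{c:\ cx\ge cx^*\text{ for all }x\in S\}.$$

The lineality space of this cone consists of the *equations* of $S$, that is, the $c$ with $cx$ constant on $S$. Modulo equations, the extreme rays of the cone are the facets through $x^*$.

We specify the bounds by sets $T_i\subseteq V$ with $i\in T_i$ and $|T_i|\le3$, putting $a_i=\min T_i$ and $b_i=\max T_i$. Variable $x_i$ may still take every value between its bounds. Draw an arc $i\to v$ for each $v\in T_i\setminus\{i\}$.

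**Lemma 7** Suppose this digraph consists of one strongly connected component and isolated nodes. Then there is a point $x^*\in conv(S)$, with $10Nx^*$ integral, such that $c\in\mathcal N(x^*)$ if and only if there are heights $p_v$ and affine functions $\ell_i$ of slope $c_i$ with

$$\ell_i(v)\ge p_v\quad(v\in J_i),\qquad \ell_i(v)=p_v\quad(v\in T_i). \tag{12}$$

**Proof:** Fix a root in the component, an out-tree from it and an in-tree to it. For each of the at most $2N$ arcs, send one unit from the root along the out-tree, across the arc, and back along the in-tree. This circulation is positive on every arc, and fewer than $10N$ units leave any node.

Let $\pi^*_{iv}$ be the flow on $i\to v$ divided by $10N$, and choose $\pi^*_{ii}$ so that each row sums to 1. Then $\pi^*$ is doubly stochastic, and row $i$ has support $T_i$. Let $x^*$ be its image under Lemma 1.

Now $c\in\mathcal N(x^*)$ exactly when $\pi^*$ minimizes $\sum c_iv\,\pi_{iv}$ over the assignment polytope. Conditions (12) are dual feasibility and complementary slackness for that problem. □

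So the points $(v,p_v)$ with $v\in T_i$ must be collinear, and no point between them may lie above their line. We use this to perform arithmetic. Write $q_j=p_{4j}$.

**Lemma 8** Let $j_1<j_2<j_3<l$, with $j_2=j_1+3D$ and $j_3=j_1+4D$. Put

$$\begin{aligned}T_{4l}&=\{4j_1,\,4l,\,4l+1\},& T_{4l+1}&=\{4l+1,\,4l+2,\,4l+3\},\\ T_{4l+2}&=\{4j_2,\,4l,\,4l+2\},& T_{4l+3}&=\{4j_3,\,4l,\,4l+3\}.\end{aligned} \tag{13}$$

Heights $p_{4l+1},p_{4l+2},p_{4l+3}$ making all four sets collinear exist if and only if $q$ agrees on $j_1,j_2,j_3,l$ with a polynomial of degree at most two. They are then unique.

**Proof:** For $\tau=1,2,3$ let $\sigma_\tau=(q_l-q_{j_\tau})/(l-j_\tau)$. The three sets containing $4l$ force

$$p_{4l+\tau}=q_l+\tau\sigma_\tau/4. \tag{14}$$

These three points are collinear exactly when $\sigma_1+3\sigma_3=4\sigma_2$. Since $j_1+3j_3=4j_2$, this says that $\sigma_\tau$ is an affine function of $j_\tau$. As $q_{j_\tau}=q_l+(j_\tau-l)\sigma_\tau$, that is the stated condition. □

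By Lagrange interpolation, two cases of the condition are

$$q_l=q_{j_1}-7q_{j_2}+7q_{j_3}\ \ (l=j_1+7D),\qquad q_l=\tfrac12q_{j_1}-4q_{j_2}+\tfrac92q_{j_3}\ \ (l=j_1+6D). \tag{15}$$

Let $P=\{y\in R^d:Ay\le b\}$, with $d\ge1$, be given by an integer system that includes the rows $\pm y_k\le1$. Every rational polytope has this form after scaling, and $P$ may be empty. The *size* $s$ of a system is the number of rows and columns plus the number of binary digits in the non-zero entries of $A$ and $b$. Let

$$C(P)=\{(\lambda,y):Ay\le\lambda b\}.$$

This is the cone over $P$. It is pointed, and it equals $\{0\}$ if $P$ is empty.

A *program* is a list of linear forms $R_0,\dots,R_H$ in $(\lambda,y)$, called registers. It begins with $R_0=0$, $R_1=\lambda$ and $R_{1+k}=y_k$ for $k=1,\dots,d$. Every later register is an operation

$$R_h=R_g\circ R_{g'},\qquad g,g'<h,\qquad\text{where } u\circ v=\tfrac12u-4v .$$

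**Lemma 9** There is a program with $H=O(s)$ such that

(a) all registers lie in $[-1,1]$ when $\lambda=1$ and $y\in P$;

(b) if every register used as a first operand is at most $\lambda$, then $Ay\le\lambda b$;

(c) every register except the last is an operand of a later one.

**Proof:** Each of the following takes a bounded number of operations:

$$u/2=u\circ0,\quad -u=0\circ(u/4),\quad (u+v)/2=u\circ(-v/8),\quad 2u=0\circ(-u/2).$$

No intermediate result exceeds $\max\{|u|,|v|\}$ in absolute value.

Take a row $\alpha y\le\beta$. Using binary expansions, write $\alpha y-\beta\lambda$ as a sum of terms $2^jw$ with $w\in\{\pm\lambda,\pm y_k\}$. Let $2^Q$ be the least power of two that is at least the total of the weights $2^j$. Add at most $Q$ terms with $w=0$ to make the total exactly $2^Q$. (Rows that are entirely zero are ignored.)

While several terms remain, the least weight occurs at least twice. Replace two such terms by their average with doubled weight. This computes $r=(\alpha y-\beta\lambda)/2^Q$ in a number of operations linear in the size of the row. Then compute $\lambda+r$ by averaging and doubling.

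When $\lambda=1$ and $y\in P$, all the averages lie in $[-1,1]$ and $\lambda+r\in[0,1]$. Also, $\lambda+r\le\lambda$ is equivalent to $\alpha y\le\beta\lambda$.

After treating all rows, compute $R\circ(R/8)=0$ for every register $R$ obtained so far, and combine these zeros one after another by $\circ$. This ensures (b) and (c), and preserves (a). □

We now lay the program out along $V$. Put $\omega=49H$ and $N=4\omega+4$. The *stations* are the integers $0,3,4,5,\dots,\omega$. Station $l$ sits at the value $4l$, and register $R_h$ is held at station $49h$.

Stations $0,3,4$ and the stations of $y_1,\dots,y_d$ are *free*. Station 49 has the two *sources* 48 and 50. Every other station has three sources spaced as in Lemma 8. For each operation $R_h=R_g\circ R_{g'}$, put $i=49h-42$ and assign sources as follows.

| Station | Sources | Purpose |
|---|---|---|
| $i$ | $49g,\ 49g+3D,\ 49g+4D$, with $D=7(h-g)-6$ | copies $R_g$ |
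| $i+1$ | $i-5,\ i-2,\ i-1$ | enforces $R_g\le\lambda$ |
| $i+21$ | $49g',\ 49g'+3D,\ 49g'+4D$, with $D=7(h-g')-3$ | copies $R_{g'}$ |
| $i+28$ | $i+1,\ i+4,\ i+5$ | holds zero |
| $i+42$ | $i,\ i+21,\ i+28$ | computes $R_h$ |

All remaining stations have sources $0,3,4$.

Call a station *active* if it is reached from $\omega$ by repeatedly passing to a source, counting $\omega$ itself. By Lemma 9(c), every register station is active. So are all stations in the table and all free stations. Define the sets $T_v$ as follows.

- For an active station with three sources, use (13).
- For station 49, put $T_{196}=\{192,196,200\}$.
- For a free station $f$, put $T_{4f}=\{4f,4\omega\}$.
- For every other value $v$, put $T_v=\{v\}$. This fixes $x_v=v$, and we call $v$ *idle*.

In the digraph, idle values are isolated. The four values $4l,\dots,4l+3$ in (13) reach one another and the three sources, so $4\omega$ reaches every non-idle value. Passing repeatedly to sources ends at a free station, which has an arc to $4\omega$. Hence Lemma 7 applies and supplies a point $x^*$.

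Given heights, write

$$q_l=\mu_0+\mu_1l+\lambda l^2+z_l,\qquad z_0=z_3=z_4=0, \tag{16}$$

and put $y_k=z_{49(1+k)}$. In any solution of (12), each free station $f$ satisfies

$$q_f-q_\omega=-4(\omega-f)\,c_{4f}. \tag{17}$$

Therefore $(\lambda,y)=\Psi(c)$ for a fixed linear map $\Psi$.

**Lemma 10** The map $\Psi$ takes $\mathcal N(x^*)$ onto $C(P)$. Two vectors in $\mathcal N(x^*)$ have the same image if and only if they differ by an equation of $S$.

**Proof:** Take a solution of (12). By Lemma 8, at each active station with three sources, $z$ is the quadratic extrapolation of its values at the sources. Thus $z=0$ at active stations with sources $0,3,4$, then at the stations $i+1$, and then at the stations $i+28$. In particular $z$ vanishes at all active stations not divisible by 7.

In the two copying rows, $D$ is not divisible by 7, so $z$ vanishes at the second and third sources. Formula (15) gives

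$$z_i=z_{49g},\qquad z_{i+21}=z_{49g'},\qquad z_{49h}=\tfrac12z_i-4z_{i+21}.$$

Collinearity on $T_{196}$ gives $z_{49}=\lambda$. Hence $z_{49h}=R_h(\lambda,y)$ for every $h$.

The line through stations $i-1$ and $i+1$ lies on or above station $i$. This says that $z_i\le\lambda$, so every first operand is at most $\lambda$. By Lemma 9(b), $\Psi(c)\in C(P)$.

To prove that the map is onto, it suffices to reach each $(1,y)$ with $y\in P$. Define $z$ at the register and copying stations by running the program, and put $z=0$ at all other integers. Let $q_l=l^2+z_l$. Since $|z_l|\le1$ and $z$ is supported on multiples of 7, all second differences $2+z_{l-1}-2z_l+z_{l+1}$ are non-negative. So the interpolant $\Phi$ of the points $(4l,q_l)$ is convex.

Give the active stations these heights, use (14) for the other non-idle values, and place the idle values below all the lines. The equations in (12) then hold. It remains to check the inequalities.

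A point (14) lies on a secant of $\Phi$ extended beyond its right end, so it is on or below $\Phi$. Thus all non-idle points are on or below $\Phi$. Between two stations their secant is on or above $\Phi$, so the inequalities hold there. The line through $j_\tau$ and $l$ also covers the values $4l+\tau'$ with $\tau'\le\tau$. It is on or above those points because convexity gives $\sigma_1\le\sigma_2\le\sigma_3$. Finally, the range of $x_{4l+1}$ contains only its three collinear points. So (12) holds, and the slopes form a vector $c$ with $\Psi(c)=(1,y)$.

Suppose $\Psi(c)=\Psi(c')$. The two sets of heights differ by an affine function on the free stations. These heights determine all non-idle heights linearly, so the difference is that same affine function on all non-idle values. Then $c-c'$ is constant on the variables that are not fixed, and so is an equation. Conversely, if $c-c'$ is an equation, then $\pm\Psi(c-c')\in C(P)$. As $C(P)$ is pointed, $\Psi(c-c')=0$. □

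This establishes universality.

**Theorem 4** Let $P=\{y:Ay\le b\}$ be given by an integer system of size $s$ that includes the rows $\pm y_k\le1$. There are an *all_different* predicate on $O(s)$ variables with individual lower and upper bounds, and a point $x^*\in conv(S)$, such that $\mathcal N(x^*)$ modulo equations is linearly isomorphic to the cone over $P$. In particular, the facets through $x^*$ correspond one to one to the vertices of $P$, and the lattice of faces through $x^*$ is the face lattice of $P$ reversed. □

**Theorem 5** From any integer system $Ay\le b$ of size $s$ one can compute, in time $s(\log s)^{O(1)}$, bounds for an *all_different* predicate on $O(s)$ variables and a rational point $x^\circ$, such that the system is feasible if and only if $x^\circ\notin conv(S)$.

**Proof:** Every subdeterminant of $(A,b)$ is at most $2^s$ in absolute value. So a feasible system has a solution with all $|y_k|\le2^s$. Replace the system by

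$$Ay\le\eta b,\qquad 2^s\eta=1,\qquad -1\le y_k\le1,\qquad -1\le\eta\le1 .$$

This has size $O(s)$ and is feasible exactly when the original is. Let $P$ be its solution set, and apply the construction above.

By (16), $\lambda=q_0/12-q_3/3+q_4/4$. By (17), $3\lambda=wc$, where, with $e_v$ the unit vectors,

$$w=-\omega e_0+4(\omega-3)e_{12}-3(\omega-4)e_{16},\qquad\|w\|_1\le2N .$$

Put $x^\circ=x^*-\varepsilon w$ with $\varepsilon>0$. If $P\ne\emptyset$, some $c\in\mathcal N(x^*)$ has $wc>0$, and this $c$ separates $x^\circ$ from $S$.

If $P=\emptyset$, then $\mathcal N(x^*)$ consists of equations only, all orthogonal to $w$. So $x^*$ is in the relative interior of $conv(S)$, and $x^\circ$ is in its affine hull. Since $S\subseteq\{0,\dots,N-1\}^N$, Cramer's rule gives each facet an integer inequality with coefficients at most $N^{2N}$ in absolute value. Its slack at $x^*$ is at least $1/(10N)$. Hence $x^\circ\in conv(S)$ whenever $\varepsilon\le N^{-2N-2}/20$.

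Choose for $\varepsilon$ a power of two with $O(N\log N)$ digits. It affects only three coordinates. The program and the table take $O(s)$ steps to build, and so does the circulation of Lemma 7, by sums over subtrees. □

Conversely, by Lemma 1, membership in this hull is a linear feasibility problem of polynomial size. In scheduling terms, Theorems 4 and 5 concern the hull of completion-time vectors of unit jobs on one machine, in integer time slots, with release dates and deadlines.

## 6. Conclusion

Differing bounds do not by themselves prevent an explicit hull for counting predicates. With laminar ranges, a recursion describes the hull of any number of predicates on the same variables. With crossing ranges, one *all_different* predicate can encode any linear programme. Exact separation in the original variables then cannot be substantially easier than linear programming itself.

The descriptions in Theorems 1 to 3 are complete, but they may contain redundant inequalities. We have not treated predicates nested inside one another. We also do not know whether universality already appears when the ranges can be divided into two laminar families.

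## Reference

[1] Beiglböck, M. and N. Juillet (2016), "On a problem of optimal transport under marginal martingale constraints", Annals of Probability, 44, 42-106.

[2] Billera, L.J. and A. Sarangarajan (1996), "All 0-1 polytopes are traveling salesman polytopes", Combinatorica, 16, 175-188.

[3] De Loera, J.A. and S. Onn (2006), "All linear and integer programs are slim 3-way transportation programs", SIAM Journal on Optimization, 17, 806-821.

[4] Hooker, J.N. (2012), Integrated Methods for Optimization, second edition, Springer, New York.

[5] Itai, A. (1978), "Two-commodity flow", Journal of the ACM, 25, 596-611.

[6] Kim, J., M. Tawarmalani and J.-P.P. Richard (2022), "Convexification of permutation-invariant sets and an application to sparse principal component analysis", Mathematics of Operations Research, 47.

[7] Mourtos, I. (2016), "Cardinality constraints and systems of restricted representatives", Journal of Combinatorial Optimization, 31.

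[8] Průša, D. and T. Werner (2015), "Universality of the local marginal polytope", IEEE Transactions on Pattern Analysis and Machine Intelligence, 37, 898-904.

[9] Puget, J.-F. (1998), "A fast algorithm for the bound consistency of alldiff constraints", Proceedings of AAAI-98, 359-366.

[10] Queyranne, M. and A.S. Schulz (1995), "Scheduling unit jobs with compatible release dates on parallel machines with nonstationary speeds", Proceedings of IPCO, Lecture Notes in Computer Science, 920, 307-320.

[11] Régin, J.-C. (1996), "Generalized arc consistency for global cardinality constraint", Proceedings of AAAI-96, 209-215.

[12] Strassen, V. (1965), "The existence of probability measures with given marginals", Annals of Mathematical Statistics, 36, 423-439.

[13] Williams, H.P. and H. Yan (2001), "Representations of the *all_different* predicate of constraint satisfaction in integer programming", INFORMS Journal on Computing, 13(2), 96-103.

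[14] Yan, H. and H.P. Williams (2007), "Convex hull representations of the *at_least* predicate of constraint satisfaction", Working Paper LSEOR 07.97, London School of Economics.
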